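# CALIBRATE IN LOCKSTEP: THE SQUARE-ROOT COST OF CLOSED-LOOP CERTIFICATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A policy that acts on a calibrated certificate changes the distribution on which the certificate must hold. We determine the cost of calibrating under this feedback, with no assumption on the dynamics. The task is to choose a threshold for each of $H$ steps whose miscoverage, under the resulting policy, is at most $\alpha$ and tight to within $\eta$. Using fresh data for each step takes about $H/\eta^2$ episodes. We prove that the minimax cost is $\widetilde\Theta(1/\eta^2+\sqrt H/\eta)$ episodes, so feedback costs only logarithmic factors until $H$ reaches $1/\eta^2$. The upper bound advances one batch of episodes in lockstep and reduces calibration to adaptive data analysis. The matching lower bound, $\Omega(H/\eta^2+H^{3/2}/\eta)$ sampled states, holds even for a simulator that can restore any visited state. Its proof constructs an interactive fingerprinting code that withstands rewinding. We also determine the value of concurrency. With $W$ episodes open at a time, the cost is $\widetilde\Theta(H/\eta^2)$ for $W\le c/\eta^2$, and it falls to $\widetilde\Theta(1/\eta^2+\sqrt H/\eta+H/(\eta^2W))$ once $W$ exceeds $1/\eta^2$ by a polylogarithmic factor.

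## 1 INTRODUCTION

Adaptive-compute policies can use conformal bounds to decide when to stop refining an action. RARE² (Anonymous, 2026) exits once a calibrated bound on the remaining gain falls below a tolerance. Exiting changes the action, and the action changes all later states. In that paper's CartPole experiment, a nominal 95% certificate covers 84.1% of the states reached after deployment. The paper repairs this with an iteration on exact population quantiles and leaves the finite-sample problem open. How much interaction does it take to calibrate a policy on the states that it will itself produce?

Validity alone is easy, because a policy can refuse to exit. A useful threshold must also be tight. We ask for a schedule $q=(q_1,\dots,q_H)$ such that, at every step $h$, the score $S$ satisfies

$$
\Pr_{X\sim d_h^q}\big(S(X)>q_h\big)\le\alpha,\qquad \Pr_{X\sim d_h^q}\big(S(X)\ge q_h\big)\ge\alpha-\eta, \tag{1}
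$$

where $d_h^q$ is the state law induced by $q$. Requiring (1) at every step is equivalent to requiring it under every weighting of the steps. It therefore covers both discounted weights, which return bounds use, and uniformly sampled times, which experiments use.

The quantities in (1) can be estimated for a given schedule from $O(\eta^{-2}\log 2H)$ episodes. Finding a schedule is harder. One changed threshold can move all later states to unexplored regions, which suggests that every step needs its own episodes. We show that this is true for episodes run one after another, and false for episodes run together.

**Table 1:** Minimax cost of achieving (1) for fixed $\alpha$, up to factors polylogarithmic in $H$, $1/\eta$ and the size of the threshold grid.

| Access to the environment | Cost |
|---|---|
| At most $W\le c/\eta^2$ open episodes | $H/\eta^2$ episodes |
| At most $W$ open episodes, $W\ge\mathrm{polylog}/\eta^2$ | $1/\eta^2+\sqrt H/\eta+H/(\eta^2W)$ episodes |
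| Any number of open episodes | $1/\eta^2+\sqrt H/\eta$ episodes |
| Simulator that restores any visited state | $H/\eta^2+H^{3/2}/\eta$ sampled states |

Our upper bound treats the random seeds of the episodes as a dataset and the environment as an adaptive analyst. Our main technical result is the converse: a fixed Markov decision process (MDP) can force overfitting even on a calibrator that explores alternative futures and commits only at the end. The lower bounds use two exits, binary scores and exact action values.

## 2 RELATED WORK

Calibrated early exit is usually analyzed under a fixed input law (Schuster et al., 2021; Jazbec et al., 2024). In that setting, order $1/\eta^2$ samples give coverage conditional on the calibration data (Vovk, 2012). We take the stopping rule and score from RARE² and seek the same conditional guarantee in closed loop.

Performative prediction studies distributions that respond to a deployed model (Perdomo et al., 2020). Li et al. (2025) obtain valid and tight risk control under a Wasserstein sensitivity bound. Mahrous and Di Pietro (2026) obtain equilibrium coverage under total-variation sensitivity below one. Prinster et al. (2026) constrain likelihood ratios to a reference policy. Adaptive conformal inference controls average errors while its threshold keeps changing (Gibbs & Candès, 2021). We certify a frozen policy without sensitivity or overlap conditions, using only the fact that a threshold cannot affect earlier states.

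Fixing a policy one step at a time on its own states is the forward training scheme of Ross and Bagnell (2010). Concurrent episodes (Guo & Brunskill, 2015) and resets to visited states (Mhammedi et al., 2024) are established access models in reinforcement learning. We determine what each is worth for calibration.

Adaptive data analysis is the closest technical setting. Dwork et al. (2015) and Bassily et al. (2016) showed that about $\sqrt k$ samples can answer $k$ adaptive queries. Gribelyuk et al. (2026) obtained the optimal dependence on accuracy, and we use their theorem. Treating random seeds as protected data comes from robust streaming (Hassidim et al., 2020).

Lower bounds for adaptive queries use fingerprinting codes (Tardos, 2008; Hardt & Ullman, 2014; Steinke & Ullman, 2015). We borrow their principle of retiring individuals who correlate with the answers, and a score identity of the kind used by Kamath et al. (2022) and Lyu and Talwar (2024). The interactive analyses require each answer to be final before the next query appears. A calibrator has no such restriction. It can try an action, inspect the consequences and go back, much as in state-restoration attacks on interactive proofs (Ben-Sasson et al., 2016). Section 5 gives a code that tolerates this.

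## 3 CLOSED-LOOP CALIBRATION

### 3.1 THRESHOLD SCHEDULES

The environment has horizon $H$, a standard Borel state space, and an unknown initial law and transition kernel. The prefix actions $a_1(x),\dots,a_K(x)$, the utility $Q(x,a)$ and the certificate head $(\mu_k,\sigma_k)$, with $\sigma_k>0$, are fixed and known. The remaining gain is

$$G_k(x)=\max_{j>k}\big[Q(x,a_j(x))-Q(x,a_k(x))\big]_+,\qquad G_K=0.$$

The score $S(x)$ is $\max_{k<K}(G_k(x)-\mu_k(x))/\sigma_k(x)$, rounded up to a grid $\lambda_1<\dots<\lambda_m$. The top value bounds all scores and may be $+\infty$.

A schedule assigns a grid value $q_h$ to each step. For a tolerance $\varepsilon\ge0$, the policy $\pi(q)$ plays $a_k(x)$ at step $h$, where $k$ is the first depth with $\mu_k(x)+q_h\sigma_k(x)\le\varepsilon$, or $K$ if there is none. The law $d_h^q$ depends only on $q_1,\dots,q_{h-1}$. A step is *calibrated* if (1) holds, and a schedule is calibrated if all its steps are. Taking exact quantiles successively shows that a calibrated schedule always exists.

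### 3.2 ACCESS MODELS

An *episodic algorithm of width $W$* keeps at most $W$ episodes open. It may start an episode, advance any open episode with any action, or abandon one. Its cost is the number of episodes started.

A *simulator algorithm* may draw an initial state, or draw a successor of any previously seen state under any action. Its cost is the number of states drawn. An episodic algorithm with $n$ episodes is a simulator algorithm of cost at most $nH$. Algorithms may be randomized, and costs are worst-case budgets.

### 3.3 LOCKSTEP CALIBRATION

We use the following result.

**Fact 1** (Gribelyuk et al., 2026, Theorem 1.2)**.** *For a finite set $\mathcal U$, an integer $k\ge1$ and $\nu,\delta\in(0,1)$, there is a randomized mechanism with the following guarantee. Given $(\sqrt k/\nu+1/\nu^2)\,\mathrm{polylog}(2k/(\nu\delta))$ independent samples from any distribution on $\mathcal U$, it answers $k$ adaptively chosen queries $f_t:\mathcal U\to[0,1]$. With probability at least $1-\delta$, every answer is within $\nu$ of the population mean.*

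The algorithm opens one batch of episodes. At step $h$ it finds $q_h$ by binary search, using the mechanism to estimate tail probabilities of the current scores. It then advances every episode using $q_h$. The same episodes serve all $H$ steps.

## 4 GUARANTEES

All proofs appear in Appendix A. Fix $\alpha\in(0,1)$ and let $\eta\le\eta_0(\alpha)$. Positive constants $c,C$ depend only on $\alpha$. Write

$$\ell=C\sqrt{\log 2m}\;\log^C\!\Big(\frac{2H\log 2m}{\eta\delta}\Big).$$

**Theorem 2** (Lockstep calibration)**.** *In every environment, a calibrated schedule can be found with probability at least $1-\delta$ using*

1. *$\ell\,(1/\eta^2+\sqrt H/\eta)$ episodes advanced in lockstep;*
2. *$\ell\,(1/\eta^2+\sqrt H/\eta)+16\ell^2H/(\eta^2W)$ episodes at any width $W\ge2\ell/\eta^2$;*
3. *$CH\eta^{-2}\log(2H/\delta)$ episodes at width one.*

Theorem 2 yields a finite-sample version of the return bound that RARE² proves for its population limit. Let $\pi_K$ be the full-depth policy and let $J$ denote discounted return.

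**Corollary 3** (Return of the deployed policy)**.** *Consider an infinite-horizon MDP with discount $\gamma$, utility $Q=Q^{\pi_K}$, gains at most $B$, and $\varepsilon\le B$. From $\widetilde O\big(1/\eta^2+1/(\eta\sqrt{1-\gamma})\big)$ episodes one can find a schedule that, with probability at least $1-\delta$, satisfies (1) with $2\eta$ in place of $\eta$ on average under its own discounted occupancy, and*

$$J(\pi_K)-J(\pi(q))\le\frac{(1-\alpha)\varepsilon+\alpha B}{1-\gamma}.$$

The mechanism cannot be replaced by ordinary conformal quantiles. The next result adapts a familiar overfitting attack (Blum & Hardt, 2015).

**Proposition 4** (Plain lockstep overfits)**.** *Suppose $n\ge C$ episodes run in lockstep and each $q_h$ is the split-conformal quantile of their current scores. For every $H\ge2$ there is an MDP in which, with probability at least $1-ne^{-cH/n}$, the last threshold covers all calibration episodes but has deployed coverage at most $e^{-cH/n}$.*

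Our main result shows that Theorem 2 is optimal even under much stronger access.

**Theorem 5** (Lower bound with rewinding)**.** *Suppose that, in every environment, a simulator algorithm outputs with probability at least $2/3$ a schedule that is calibrated at all but $10^{-7}H$ steps. Then its cost is at least*

$$c\Big(\frac H{\eta^2}+\frac{H^{3/2}}\eta\Big).$$

*This holds for finite MDPs with $K=m=2$ and $Q=Q^{\pi_K}$. In particular, episodic algorithms of any width need $c(1/\eta^2+\sqrt H/\eta)$ episodes.*

The bound has no logarithmic loss, and it tolerates a constant fraction of miscalibrated steps. It also holds for a generative model that accepts arbitrary states (Appendix A.5).

**Theorem 6** (Lower bound at limited width)**.** *Suppose that, in every environment, an episodic algorithm of width $W$ outputs a calibrated schedule with probability at least $2/3$ using $n$ episodes. Then*

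1. *$n\ge cH/\eta^2$ if $W\le c/\eta^2$;*
2. *$n\ge cH/\big(\eta^2W\log^2 2W\big)$ for every $W$.*

Theorems 2, 5 and 6 establish Table 1. Concurrency below $c/\eta^2$ saves at most a logarithmic factor. For $H\ge1/\eta^2$, a further polylogarithmic increase in width lowers the cost from about $H/\eta^2$ to about $H$.

## 5 FINGERPRINTING UNDER REWINDING

### 5.1 A TWO-EXIT POLICY

In all our hard environments, a state records its time and a bit $S$. The prefix actions are $a_1=-1$ and $a_2=+1$, with rewards $1-S$ and $1$. The full-depth policy always earns one, so $Q=Q^{\pi_2}$ gives $G_1=S$ whatever the transitions are.

Take $\mu_1=0$, $\sigma_1=1$, $\varepsilon=1/2$ and the grid $\{0,1\}$. Threshold $0$ plays $-1$ and is calibrated exactly when $\Pr(S=1)\le\alpha$. Threshold $1$ plays $+1$ and is calibrated exactly when $\Pr(S=1)\ge\alpha-\eta$. A schedule is thus a sequence of actions shared by all episodes.

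### 5.2 THE CODE

Choose $z$ so that a standard Gaussian exceeds $z$ with probability $\alpha$. Let $\kappa$ be the minimum of its density on $[z-1,z+1]$. Put $\theta_0=6\eta/\kappa$ and $\rho=80\theta_0$. Choose $\eta_0$ so that $\rho\le1$ and $\eta\le\min(\alpha,1-\alpha)/4$.

Fix an integer $L\ge1$, and set $D=L^2$ and $N=\lceil2D/\eta^2\rceil$. Among strings over $\{\pm1\}$, a *node* has length less than $D$, a *path* has length $D$, and a *block* has length in $\{L,2L,\dots,D\}$. We write $\preceq$ for the prefix order.

For a block $b$, define a vector $u_b$ indexed by nodes. If $v$ is one of the $L$ longest proper prefixes of $b$, then $u_b(v)$ is the sign that follows $v$ in $b$. All other entries are zero. For a path $p$, put $u_p=\sum_{b\preceq p}u_b$, where the sum is over blocks. The subscripts $b$ and $p$ always distinguish these two definitions. We have $\|u_b\|^2=L$ and $\|u_p\|^2=D$.

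Draw $\theta_v\sim\mathcal N(0,\rho^2)$ for each node. For each *individual* $i\in[N]$, draw standard Gaussians $g_{i,v}$, $g'_{i,v}$ and $\xi_{i,b}$. All draws are independent. Define

$$
Y_{i,v}=\theta_v+g_{i,v},\qquad Z_{i,b}=\frac{\langle u_b,\theta\rangle}{\sqrt L}+\xi_{i,b},
$$

$$
F_{i,b}=\langle u_b,Y_i\rangle-\sqrt L\,Z_{i,b}=\langle u_b,g_i\rangle-\sqrt L\,\xi_{i,b}. \tag{2}
$$

Individual $i$ is *active* at node $v$ if $\sum_{b'\preceq b}F_{i,b'}\le2L$ for every block $b\preceq v$. Its score at $v$ is

$$
s_{i,v}=\begin{cases}\mathbf 1\{Y_{i,v}>z\}&\text{if $i$ is active at $v$},\\ \mathbf 1\{g'_{i,v}>z\}&\text{otherwise}.\end{cases}
$$

Activity is constant on the support of $u_b$, so we may speak of being active *during* $b$.

These draws specify an MDP of horizon $3D$. An episode selects $i$ uniformly, and all later transitions are deterministic. It first passes through $D$ idle states, which have score zero and ignore the action. It then visits decision states $(i,v,s_{i,v})$, beginning with the empty string, and each action appends a sign to $v$. After completing a block $b$, it passes through $L$ idle states $(i,b,1),\dots,(i,b,L)$.

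### 5.3 WHY REWINDING DOES NOT HELP

A calibrated path must follow the signs of $\theta$. This forces a total correlation of order $D/\rho$ between the path and the noise in the calibrator's observations. An individual is retired after contributing $O(L)$, so order $L/\rho$ individuals are needed. Each costs $D$ steps to bring into play.

Three features handle rewinding. Scores depend on the whole action history, so a retired individual's informative score cannot be read along another route. Retirement uses the noisy reference $Z_{i,b}$, which limits what it reveals about $\theta$. Finally, the idle states make each such revelation cost $L$ samples.

**Proposition 7** (Soundness under rewinding)**.** *Let a simulator algorithm draw at most $T$ states from this random MDP, where $1\le T\le L^3/(500\rho)$. The probability that its output is miscalibrated at no more than $10^{-5}D$ decision steps is at most*

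$$
2\exp\Big(-\frac{L^3}{28800\,\rho^2T}\Big)+(3T+4)\,e^{-L/14400}. \tag{3}
$$

## 6 LIMITATIONS AND CONCLUSION

The results concern one threshold per step. They do not give the cost of a single stationary threshold judged only by time-averaged coverage. Condition (1) makes each threshold tight given the earlier ones, and it does not minimize total computation over all valid schedules.

The upper bound uses a finite grid, and its constants are not tuned for practice. The dependence on $\alpha$ and a polylogarithmic window of widths near $1/\eta^2$ remain undetermined. The hard environments have long memory and exponentially many states, so structured environments may be cheaper.

In the worst case, closed-loop calibration costs order $\sqrt H$ episodes at fixed accuracy, up to logarithmic factors. Advancing episodes together attains this rate, and restoring simulator states does not improve it.

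## A PROOFS

In each lower bound we draw the environment at random. An algorithm that succeeds with probability $2/3$ in every environment also does so on average.

### A.1 LOCKSTEP CALIBRATION

*Proof of Theorem 2.* **Binary search.** Given $q_{<h}$, put $r_j=\Pr_{d_h^q}(S>\lambda_j)$ and $r_0=1$. Note that $r_m=0$. Start with $(j_-,j_+)=(0,m)$ and estimate $r_j$ at a midpoint $j$. Set $j_+=j$ if the estimate is at most $\alpha-\eta/2$, and set $j_-=j$ otherwise.

After at most $\lceil\log_2m\rceil$ queries we have $j_+=j_-+1$, and we choose $q_h=\lambda_{j_+}$. If all estimates have error at most $\eta/2$, then $r_{j_+}\le\alpha$ and $r_{j_-}\ge\alpha-\eta$. Since $S$ takes grid values, this is (1). It suffices to answer $k=H\lceil\log_2m\rceil$ queries to this accuracy.

**Episodes as data.** Represent the initial law and transitions as measurable functions of independent uniform variables, collected in a seed $\omega$. Let $x_h(\omega;q_{<h})$ be the state reached under the given thresholds. Each query asks for the mean of

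$$\phi(\omega)=\mathbf 1\{S(x_h(\omega;q_{<h}))>\lambda_j\}.$$

There are at most $Hm^H$ such functions. An episode advanced in lockstep reveals the current query's value on its own seed. A general mechanism may also expect to evaluate queries outside its sample. We remove this need with the one-time pads of Hardt and Ullman (2014).

**An ideal experiment.** Draw independent seeds $\omega_1,\dots,\omega_R$ and uniform pads $w_1,\dots,w_R\in\{0,1\}^k$. Take $R=\lceil8\eta^{-2}\log(4Hm^H/\delta)\rceil$. By Hoeffding's inequality, with probability at least $1-\delta/2$, the average of every possible $\phi$ over these seeds is within $\eta/4$ of its mean.

Let $\mathcal U=[R]\times\{0,1\}^k$, and let $\mathcal D$ be uniform on the pairs $(j,w_j)$. Give the mechanism of Fact 1 its $n$ samples from $\mathcal D$, with parameters $\eta/4$ and $\delta/2$. When binary search asks $\phi_t$, submit

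$$f_t(j,w)=w(t)\oplus c_{t,j},\qquad c_{t,j}=w_j(t)\oplus\phi_t(\omega_j).$$

The mean of $f_t$ under $\mathcal D$ is $R^{-1}\sum_j\phi_t(\omega_j)$. Conditional on the seeds and pads, each query depends only on earlier answers, so Fact 1 applies. The output is calibrated with probability at least $1-\delta$.

**Implementation.** Draw the $n$ sample indices and their pads, and open one real episode for each distinct index. Compute $c_{t,j}$ from that episode if $j$ was sampled. Otherwise draw $c_{t,j}$ as a fair bit.

In the ideal experiment, the pad bit $w_j(t)$ of an unsampled index is independent of everything before query $t$ and is used only once. Thus $c_{t,j}$ is a fresh fair bit there too. The two experiments give the same law for the output. This proves part 1.

**Limited width.** Let $E=\min\{H,\lfloor(\eta W/(2\ell))^2\rfloor\}$, and calibrate in phases of $E$ steps. Each phase opens fresh episodes, advances them through the thresholds already fixed, and applies part 1 with failure probability $\delta/H$. For a suitable constant in $\ell$, a phase uses at most $\ell(1/\eta^2+\sqrt E/\eta)\le W$ episodes. If $E=H$, there is one phase. Otherwise $E\ge\eta^2W^2/(8\ell^2)$, and the total is at most $2HW/E\le16\ell^2H/(\eta^2W)$.

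For part 3, run $C\eta^{-2}\log(2H/\delta)$ fresh episodes for each step. By the Dvoretzky–Kiefer–Wolfowitz inequality, all empirical tail probabilities at that step have error at most $\eta/2$, except with probability $\delta/H$. ∎

### A.2 RETURN OF THE DEPLOYED POLICY

*Proof of Corollary 3.* Calibrate the first $H=\lceil\log(1/\eta)/(1-\gamma)\rceil$ steps and use $\lambda_m$ afterward. On the success event of Theorem 2, miscoverage is at most $\alpha$ at every step. The discounted average of $\Pr(S\ge q_h)$ is at least $(1-\gamma^H)(\alpha-\eta)\ge\alpha-2\eta$.

If $S(x)\le q_h$, the remaining gain at the selected exit is at most $\varepsilon$. Otherwise it is at most $B$. Its expectation at each step is therefore at most $(1-\alpha)\varepsilon+\alpha B$. Writing $A_h$ for the action played, the performance-difference identity (Kakade & Langford, 2002) gives

$$J(\pi_K)-J(\pi(q))=\sum_{h\ge1}\gamma^{h-1}\,\mathbb E\big[Q(X_h,a_K(X_h))-Q(X_h,A_h)\big].$$

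Each bracket is at most the remaining gain, which proves the bound. ∎

### A.3 PLAIN LOCKSTEP OVERFITS

*Proof of Proposition 4.* Use the policy of Section 5.1, and let $r=\lceil(n+1)(1-\alpha)\rceil$. The conformal rule plays $A_h=+1$ exactly when at least $n-r+1$ scores equal one. For $h<H$, draw scores independently with mean $p_0=(n-r)/(n-1)$. For $n\ge C$, this mean is bounded away from zero and one.

Let the state keep a running sum that ends at $V=\sum_{h<H}A_h(S_h-p_0)$. In a calibration episode, the summands are independent across steps and have mean

$$\Delta=2p_0(1-p_0)\Pr\big(\mathrm{Bin}(n-1,p_0)=n-r\big)\ge c/\sqrt n,$$

because $n-r$ is the mode of this binomial. In a fresh episode under any fixed schedule, they are independent with mean zero.

Set $S_H=\mathbf 1\{V<(H-1)\Delta/2\}$. By Hoeffding's inequality, a given calibration episode has $S_H=1$ with probability at most $e^{-(H-1)\Delta^2/8}$. A fresh episode has $S_H=0$ with at most the same probability. When all calibration scores are zero, $q_H=0$, and the claim follows. ∎

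### A.4 SOUNDNESS UNDER REWINDING

Proposition 7 follows by adding the failure probabilities in the next two lemmas.

**Lemma 8** (Calibration forces correlation)**.** *With probability at least $1-3\cdot2^{-D}$, every path $p$ that is miscalibrated at no more than $10^{-5}D$ decision steps satisfies $\langle u_p,\theta\rangle\ge\rho D/20$.*

*Proof.* Fix a node $v$. By (2), the variables $F_{i,b}$ for $b\preceq v$ are independent $\mathcal N(0,2L)$, and there are at most $L$ of them. They are independent of $\theta$, $g_{i,v}$ and $g'_{i,v}$. By Kolmogorov's maximal inequality, $i$ is inactive at $v$ with probability at most $2L^2/(2L)^2=1/2$.

Given $\theta$, the scores $s_{i,v}$ are independent across $i$, with mean

$$\alpha+\Pr(i\text{ active at }v)\,\big(\Pr(\theta_v+g_{i,v}>z\mid\theta)-\alpha\big).$$

This mean is at least $\alpha+3\eta$ if $\theta_v\ge\theta_0$, and at most $\alpha-3\eta$ if $\theta_v\le-\theta_0$. By Hoeffding's inequality, $N^{-1}\sum_is_{i,v}$ is within $\eta$ of its mean at every node, except with probability $2^{D+1}e^{-2N\eta^2}\le2^{-D}$. On this event, a calibrated action has the sign of $\theta_v$ whenever $|\theta_v|\ge\theta_0$. Every calibrated decision step of $p$ therefore satisfies

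$$u_p(v)\theta_v\ge|\theta_v|-2\theta_0. \tag{4}$$

Let $\theta^p$ list the $D$ values of $\theta$ along a fixed path. A standard Gaussian $g$ has $\mathbb Ee^{-10|g|}\le\sqrt{2/\pi}/10$. Chernoff bounds give

$$\Pr\big(\|\theta^p\|_1\le\rho D/10\big)\le\big(e\sqrt{2/\pi}/10\big)^D\le4^{-D},$$

$$\Pr\big(\|\theta^p\|_2^2\ge6\rho^2D\big)\le(6e^{-5})^{D/2}\le4^{-D}.$$

Except with probability $2\cdot2^{-D}$, neither event occurs for any path. Apply (4) at calibrated steps and Cauchy–Schwarz at the others:

$$\langle u_p,\theta\rangle\ge\|\theta^p\|_1-2\theta_0D-2\sqrt{10^{-5}D}\,\|\theta^p\|_2\ge\rho D\Big(\frac1{10}-\frac1{40}-2\sqrt{6\cdot10^{-5}}\Big)\ge\frac{\rho D}{20}.\qquad∎$$

**Lemma 9** (Few samples limit correlation)**.** *If a simulator algorithm draws at most $T\le L^3/(500\rho)$ states and outputs a path $p$, then*

$$\Pr\big(\langle u_p,\theta\rangle\ge\rho D/20\big)\le3Te^{-L}+2\exp\Big(-\frac{L^3}{28800\rho^2T}\Big)+e^{-L/14400}.$$

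*Proof.* **Step 1: a Gaussian transcript.** We give the algorithm extra information.

- When it first draws the decision state of $i$ at $v$, reveal $Y_{i,v}$ if $i$ is active there, and $g'_{i,v}$ otherwise.
- When it first draws $(i,b,L)$, reveal $Z_{i,b}$ if $i$ was active during $b$.

The transcript also includes the algorithm's coins and the individuals drawn. A state can be reached only through all its predecessors. By (2), the transcript therefore determines whether $i$ is active at $v$ before that decision state is drawn. It also determines every score the algorithm sees.

At most $T$ values $Y$ are revealed. Each revealed $Z$ requires its own $L$ idle states, so at most $T/L$ are revealed. Each individual with any revealed value requires its own $D$ initial states, so there are at most $T/D$ such individuals.

List the revealed values of $Y$ and $Z$ in order as $y_t=\langle x_t,\theta\rangle+\zeta_t$. Here $x_t$ is a coordinate vector $e_v$ or $u_b/\sqrt L$, and it is determined by the earlier transcript. No noise variable is used twice. Hence $\zeta_t$ is a standard Gaussian independent of $\theta$ and the earlier transcript.

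**Step 2: a posterior identity.** As a function of $\theta$, the likelihood of the transcript is proportional to $\prod_t\exp(-(y_t-\langle x_t,\theta\rangle)^2/2)$. The posterior is Gaussian, with precision $\Psi=\rho^{-2}I+\sum_tx_tx_t^\top$ and mean $\Psi^{-1}\sum_tx_ty_t$. Given the transcript,

$$\sum_tx_t\zeta_t-\rho^{-2}\theta=\sum_tx_ty_t-\Psi\theta\sim\mathcal N(0,\Psi).$$

The output $p$ is a function of the transcript. Taking the inner product with $u_p$ gives

$$\rho^{-2}\langle u_p,\theta\rangle=\sum_t\langle u_p,x_t\rangle\zeta_t+\Gamma, \tag{5}$$

where $\Gamma$ is conditionally a centered Gaussian. Since $|\langle u_p,u_b\rangle|\le L$, its conditional variance satisfies

$$u_p^\top\Psi u_p\le D/\rho^2+T+(T/L)L=D/\rho^2+2T.$$

We now regroup the sum in (5). Define

$$A_i=\sum_{v:\,Y_{i,v}\text{ revealed}}u_p(v)g_{i,v}\;-\;\sqrt L\sum_{b\preceq p:\,Z_{i,b}\text{ revealed}}\xi_{i,b}.$$

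In the Euclidean space with one coordinate per node and one per block, put

$$M=\sum_{(i,b):\,Z_{i,b}\text{ revealed}}\xi_{i,b}\Big(\frac{u_b}{\sqrt L},\,e_b\Big),\qquad w_p=\Big(u_p,\,\sqrt L\sum_{b\preceq p}e_b\Big).$$

The block coordinates of $\langle w_p,M\rangle$ cancel the terms subtracted in the $A_i$. Thus (5) becomes

$$\rho^{-2}\langle u_p,\theta\rangle=\sum_iA_i+\langle w_p,M\rangle+\Gamma. \tag{6}$$

It remains to show that each of the three terms is less than $D/(60\rho)$, outside the stated failure probabilities.

**Step 3: each individual contributes at most $7L$.** Let $v$ be a node whose length is a multiple of $L$. Call $(i,v)$ *irregular* if either of the following holds.

- Some continuation of $v$ by at most $L$ signs has $\sum(\text{sign})\cdot g_{i,v'}>2L$, where the sum is over the nodes $v'$ at which these signs are played.
- Some block $b$ extending $v$ by $L$ signs has $F_{i,b}>3L$.

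A fixed pair is irregular with probability at most $2^{L+1}e^{-2L}+2^Le^{-9L/4}\le3e^{-L}$. None of the variables involved enters the transcript before $Y_{i,v}$ is revealed. The same bound therefore holds conditional on the transcript just before that moment. Except with probability $3Te^{-L}$, no pair whose $Y_{i,v}$ is revealed is irregular. Assume this from now on.

Fix $i$. The blocks of $p$ for which $Z_{i,b}$ is revealed form an initial sequence $b_1,\dots,b_r$, possibly empty. All values $Y_{i,v}$ during these blocks are revealed. Any other revealed $Y_{i,v}$ on $p$ lies in an initial part of the next block. By (2),

$$A_i=\sum_{j<r}F_{i,b_j}+F_{i,b_r}+(\text{a signed sum of }g_{i,v}\text{ over that initial part}),$$

with absent terms read as zero. The first term is at most $2L$ because $i$ was active during $b_r$. Regularity bounds the other two by $3L$ and $2L$. Hence

$$\sum_iA_i\le\frac{7LT}{D}\le\frac{7D}{500\rho}<\frac D{60\rho}.$$

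**Step 4: the information revealed by retirement.** The vector $M$ does not depend on which path is output. We bound its norm by the hyperbolic-cosine method of Pinelis (1994). Convexity of $t\mapsto\cosh\sqrt t$ and Cauchy–Schwarz imply, for any vectors $x,y$,

$$\tfrac12\big(\cosh\|x+y\|+\cosh\|x-y\|\big)\le\cosh\|x\|\cosh\|y\|.$$

Each increment of $M$ is a fresh standard Gaussian times a predictable vector of norm $\sqrt2$. By symmetry, it multiplies the conditional expectation of $\cosh(s\|M\|)$ by at most $\mathbb E\cosh(\sqrt2s\xi)=e^{s^2}$. There are at most $T/L$ increments, so $\mathbb E\cosh(s\|M\|)\le e^{s^2T/L}$. Markov's inequality with $s=tL/(2T)$ gives

$$\Pr(\|M\|\ge t)\le2e^{-t^2L/(4T)}.$$

Every path has $\|w_p\|=\sqrt2L$. Taking $t=L/(60\sqrt2\rho)$ yields

$$\Pr\Big(\langle w_p,M\rangle\ge\frac D{60\rho}\Big)\le2\exp\Big(-\frac{L^3}{28800\rho^2T}\Big).$$

**Step 5: the posterior fluctuation.** Since $D+2\rho^2T\le2L^3$,

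$$\Pr\Big(\Gamma\ge\frac D{60\rho}\Big)\le\exp\Big(-\frac{D^2}{7200(D+2\rho^2T)}\Big)\le e^{-L/14400}.$$

Outside these three failure events, (6) gives $\langle u_p,\theta\rangle<\rho D/20$. ∎

### A.5 LOWER BOUND WITH REWINDING

*Proof of Theorem 5.* **The term $H/\eta^2$.** Let the score at step $h$ be a fresh Bernoulli variable, independent of the past and the actions. Draw its mean uniformly from $\{\alpha+\eta,\alpha-2\eta\}$, independently across steps. Exactly one threshold is calibrated at each step, and it identifies the mean. The Kullback–Leibler divergence between the two Bernoulli laws is at most $C\eta^2$ in either direction.

Let $t_h$ be the expected number of states drawn at step $h$, so that $\sum_ht_h\le T$. Conditional on either value of that step's mean, this expectation is at most $2t_h$. The chain rule, convexity of divergence and Pinsker's inequality bound the error probability at step $h$ below by $(1-C\eta\sqrt{t_h})/2$.

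The expected number of errors is thus at least $(H/2)(1-C\eta\sqrt{T/H})$. The assumed guarantee bounds it above by $(1/3+10^{-7})H$. Hence $T\ge cH/\eta^2$.

**The term $H^{3/2}/\eta$.** Let $L=\lfloor\sqrt{H/3}\rfloor$, and let $L_0$ be a large absolute constant. If $L<L_0/\rho$, then $H\le C/\eta^2$ and the first bound suffices.

Otherwise use the MDP of Section 5.2, padded with idle steps. Since $H\le12D$, a successful output is miscalibrated at no more than $10^{-5}D$ decision steps. Suppose the budget is at most $T=c_0L^3/\rho$, for a small absolute constant $c_0$. Then $T\le L^4$, and (3) is at most

$$2e^{-1/(28800c_0)}+(3L^4+4)e^{-L/14400}<2/3.$$

This is a contradiction. The cost therefore exceeds $c_0L^3/\rho\ge cH^{3/2}/\eta$. ∎

To extend the second bound to a generative model, attach an independent uniform label from $[R]$ to each reachable state. Send all other labeled states to a sink. With $T$ queries, an algorithm guesses the label of an unseen reachable state with probability at most $T/(R-T)$. Otherwise a simulator algorithm can reproduce its run. Taking $R$ large gives the claim. The proof of the first bound already applies to generative models.

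### A.6 LOWER BOUND AT LIMITED WIDTH

*Proof of Theorem 6, part 1.* Let a state consist of the action history $v$ and a score. Give each history an independent uniform sign $\chi_v$. At each visit, draw a fresh score with mean $\alpha+\eta$ if $\chi_v=+1$, and mean $\alpha-2\eta$ otherwise. The unique calibrated schedule follows histories $v_1,v_2,\dots$, where $v_{h+1}$ appends $\chi_{v_h}$ to $v_h$.

Let $k=\lfloor c_1/\eta^2\rfloor$ for a small constant $c_1$, and assume $W\le k$. Fix $h$ and condition on all signs except $\chi_{v_h}$. The history $v_h$ is determined by signs at smaller depths, so $\chi_{v_h}$ remains uniform.

A *departure* is an action or an abandonment at $v_h$. Observe the run until the $k$th departure or until the algorithm halts. At most $k+W\le2k$ scores have been seen at $v_h$ by then. For small $c_1$, Pinsker's inequality shows that every guess of $\chi_{v_h}$ at that time errs with probability at least $0.45$.

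Consider the following guess. If the algorithm has halted, use its output action at step $h$. Otherwise use a majority sign among the $k$ departures, counting abandonments as $+1$.

Suppose this guess is wrong and the algorithm succeeds. Then at least $k/2$ episodes were abandoned at $v_h$ or took the wrong action there. Call these episodes *lost at $h$*. This event has probability at least $0.45-1/3>1/10$. A lost episode never reaches $v_{h+1}$, so each episode is lost at most once. Summing expectations over $h$ gives $n\ge Hk/20$. ∎

*Proof of Theorem 6, part 2.* We may assume $W\ge\rho^{-2}$. Indeed, part 1 covers $W\le k$, and any remaining smaller width can be enlarged by a constant factor. For a large constant $A$, put

$$L=\lceil A\rho W\log2W\rceil,\qquad I=\lfloor H/(3L^2)\rfloor.$$

If $I=0$, then $\sqrt H\le C\eta W\log2W$. The claim then follows from $n\ge c\sqrt H/\eta$, proved in Theorem 5.

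Otherwise concatenate $I$ independent copies of the MDP in Section 5.2, and pad the horizon with idle steps. An episode draws a fresh individual on entering each copy. Call a path through a copy *good* if it is calibrated at all decision steps of that copy. An episode proceeds to the next copy if its path is good. If not, it enters an absorbing sink with score zero. By induction, a calibrated schedule takes a good path in every copy.

A *departure* from a copy is an exit from its last state or an abandonment inside it. Call a copy *lucky* if either

- one of its first $W$ departures is an exit along a good path, or
- the algorithm halts before the $W$th departure and outputs a good path for it.

We bound the probability that a fixed copy is lucky by constructing a simulator algorithm for that copy alone. Generate the other copies internally and run the episodic algorithm, sending every exit from the fixed copy to the sink. Stop at the $W$th departure or when the algorithm halts. This run agrees with the true run up to the first good exit.

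Collect the exit paths, and add the output path if the algorithm halted first. There are at most $W$ candidates, and one is good whenever the copy is lucky. Output a uniformly chosen candidate, or any path if there are none.

At most $2W$ episodes enter the copy during this run, so at most $T=6WL^2$ of its states are drawn. For large $A$ we have $T\le L^3/(500\rho)$. Proposition 7 gives

$$\Pr(\text{lucky})\le W\Big[2\exp\Big(-\frac{L}{172800\,\rho^2W}\Big)+(18WL^2+4)e^{-L/14400}\Big].$$

Here $L/(\rho^2W)\ge A\log2W$ and $L\ge A\sqrt W\log2$. A sufficiently large $A$ therefore makes the right side at most $1/10$.

By Markov's inequality, more than half the copies are lucky with probability at most $1/5$. Hence some run succeeds and has at least $I/2$ unlucky copies. In that run, each unlucky copy has $W$ departures that reach no later copy. These sets of episodes are disjoint, so

$$n\ge\frac{WI}2\ge\frac{WH}{12L^2}\ge\frac{cH}{\eta^2W\log^22W}.\qquad∎$$
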